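# The Number of Voronoi Vectors Needed by LVQ at Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Vector Quantization (LVQ) gives an observation the class of the closest of $k$ Voronoi vectors, which it positions by a stochastic learning rule. Baras and LaVigna found conditions under which the vectors converge to an equilibrium of an ordinary differential equation. We ask how large $k$ must be, for Euclidean distance, before that equation has any equilibrium which classifies well.

In each dimension $d=n+1\ge2$ we construct two equally likely Gaussian patterns, with a common but severely ill-conditioned covariance and arbitrarily small Bayes error, for which every equilibrium has error at least $\frac12-\exp(-nk^{-2/n}/18)$. Thus $d^{(1/2-o(1))d}$ vectors are needed to beat guessing by a fixed amount. Yet two vectors represent the Bayes rule, and an untrained grid of $2^d$ vectors has small error. We also give mildly conditioned examples in which an equilibrium needs $e^{\Omega(d)}$ vectors: to reach error $1/d$ for two Gaussians, and to beat guessing by a fixed amount for a mixture of three. The bounds apply to every run on fresh observations whose vectors and decisions converge, however it is initialized.

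## 1 Introduction

Deciding between two known signals in Gaussian noise is among the simplest detection problems. The optimal regions are half-spaces, so a nearest template classifier needs only two templates, placed as mirror images in the boundary. It is natural to expect that a rule for learning templates will need few more.

The best known such rule is LVQ, also called LVQ1 (Kohonen [1986]). Baras & LaVigna [1990] identified its associated ODE and proved local convergence to the stable equilibria. They proposed resetting the decision of each vector by a majority vote, and showed that this vote approaches the optimal decision on a fine grid when no learning iterations are performed. They reported that few vectors suffice in practice, stressed the role of initialization, and left open how the number of vectors should depend on the pattern densities.

One would like to combine these results into a guarantee that, on an easy problem, a moderate number of well initialized vectors converge to a good classifier. We show that no such guarantee holds, because a good equilibrium need not exist. The following results are proved for Euclidean distance. They cover all equilibria, stable or not, and all choices of decisions.

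- For certain pairs of Gaussians with a common covariance whose eigenvalues are widely separated, error $\frac12-\epsilon$ requires at least $(n/(18\log(1/\epsilon)))^{n/2}$ vectors, where $n=d-1$ (Theorem 1).
- For every pair of Gaussians with a common covariance whose mean difference is spread over $n$ eigenvalues, in a sense made precise in Section 5, error $\epsilon$ requires $\exp(\Omega(\min\{n,1/\epsilon\}))$ vectors (Theorem 2).
- For a nearly linearly separable mixture of three Gaussians with condition number below $d^2$, every equilibrium with $e^{o(d)}$ vectors has error close to $\frac12$ (Theorem 3).

The closest earlier analyses of LVQ on Gaussian data treat two or three vectors and spherical clusters (Biehl, Ghosh & Hammer [1], Witoelar, Biehl & Hammer [2007]). The first of these finds two-vector LVQ close to optimal. The dimension-free bounds of Crammer et al. [2002] concern the generalization of given vectors, and do not say which vectors are equilibria. The consistency theorem of Györfi & Weiss [2020] concerns untrained vectors. Lower bounds such as those of Sucholutsky & Schonlau [2020] count the vectors needed to represent a boundary, and here two suffice. Lederman et al. [2026] show that $k$-means can have very many bad fixed points, whereas we must exclude all good ones. The sensitivity of LVQ to the metric is well known (Hammer & Villmann [2002]), but we know of no earlier lower bound for Gaussian patterns that grows with the dimension and holds at every equilibrium.

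Two tools are used. Theorem 1 rests on an orthogonality relation which forces a loss at each coordinate. Theorems 2 and 3 rest on the effect of rotating all the vectors together. This second tool is a quantitative relative of the theorem of Tarpey, Li & Flury [1995] that self-consistent points of a Gaussian span a subspace generated by eigenvectors of the covariance. The use of a nearly positive commutator is borrowed from spectral theory (Mourre [1981]).

Sections 2 and 3 describe the algorithm and relate its limits to equilibria. Sections 4 and 5 contain the lower bounds.

## 2 Description of the Algorithm

Let $X\in\mathbb R^d$ be an observation and $Y\in\{-1,1\}$ its pattern. We assume that $X$ has a density and a finite second moment. We write $E[W;A]$ for $E[W1_A]$ and $\varphi$ for the standard normal density.

The Voronoi vectors $\Theta=(\theta_1,\dots,\theta_k)$ carry decisions $s_i\in\{-1,1\}$. The cell $V_i$ consists of the points closest to $\theta_i$, with ties going to the lowest index. On receiving $(X_t,Y_t)$ the algorithm sets

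$$\theta_i(t+1)=\theta_i(t)+\alpha_t\,s_i(t)\,Y_t\,(X_t-\theta_i(t))\,1_{\{X_t\in V_i(t)\}}.\tag{1}$$

The gains are deterministic, positive and bounded, with $\sum\alpha_t=\infty$. The decisions are fixed in Kohonen's algorithm and follow the majority vote in the modified algorithm. The associated ODE is

$$\dot\theta_i=h_i(\Theta)=s_i\,E[Y(X-\theta_i);\,X\in V_i].\tag{2}$$

The zeros of $h$ do not depend on the decisions, so the two algorithms can be treated together. For a fixed sample of size $N$, the function $h(\Theta;N)$ is defined by replacing the expectation with the sample mean.

## 3 Stationary Points

Vectors may merge in the limit, so we let coincident vectors share a cell. An *equilibrium* consists of vectors $\theta_i$ and measurable functions $\chi_i\ge0$ with sum one, such that $\chi_i(x)=0$ unless $\theta_i$ is a closest vector to $x$, and

$$E[Y(X-\theta_i);\,I=i]=0\qquad\text{for all }i.\tag{3}$$

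Here $I$ is a random index with $P(I=i\mid X,Y)=\chi_i(X)$. Every zero of $h$ is an equilibrium, with $\chi_i=1_{V_i}$.

Put $Q=\theta_I$ and $m_i=E[Y;I=i]$. Decisions $s_i$ give the error probability $\frac12(1-\sum s_im_i)$. This is smallest for the majority vote, where it equals

$$r=\tfrac12\Big(1-\sum_i|m_i|\Big).$$

We call $r$ the *error* of the equilibrium and $\sum|m_i|$ its *advantage*. Let $r_k$ be the infimum of the error over all equilibria with at most $k$ vectors, with $r_k=\frac12$ if there are none. The next two propositions show that lower bounds on $r_k$ apply to the algorithm.

### 3.1 An Infinite Number of Observations

**Proposition 1** *Run (1) on fresh independent observations. Let $r(t)$ be the error probability at time $t$ and let $A_T=\sum_{t\le T}\alpha_t$. Almost surely on the event that the vectors converge and the decisions are eventually constant,*

$$\liminf_{T\to\infty}\frac1{A_T}\sum_{t\le T}\alpha_t\,r(t)\ge r_k .$$

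*If in addition the limit vectors are distinct, then $r(t)$ converges to a limit of at least $r_k$.*

**Proof:** Let $\xi_t$ be $Y_t(X_t-\theta_i(t))1_{\{X_t\in V_i(t)\}}$ minus its conditional mean given the past. On the stated event the conditional variances of $\xi_t$ are bounded. Since $\sum\alpha_t^2/A_t^2<\infty$, martingale convergence and Kronecker's lemma give $A_T^{-1}\sum_{t\le T}\alpha_t\xi_t\to0$.

Put $\chi_i^T=A_T^{-1}\sum_{t\le T}\alpha_t1_{V_i(t)}$. Summing (1) and dividing by $A_T$ yields

$$E[Y(X-\theta_i(\infty))\chi_i^T(X)]\to0,$$

where the expectation is over a new pair $(X,Y)$. Also $\chi_i^T(x)\to0$ if $\theta_i(\infty)$ is not a closest limit vector to $x$. Hence every weak-\* limit point of $(\chi_i^T)_i$ in $L^\infty$ defines an equilibrium. Along the corresponding subsequence the averaged error tends to $\frac12(1-\sum s_im_i)\ge r_k$. If the limit vectors are distinct, the indicators of the cells converge almost everywhere, so $r(t)$ converges. ∎

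### 3.2 A Finite Number of Observations

**Proposition 2** *Fix $k$. Almost surely, for every $\epsilon>0$ and all large $N$, every zero of $h(\cdot\,;N)$ has true error probability at least $r_k-\epsilon$, whatever its decisions.*

**Proof:** Voronoi cells of $k$ vectors form a Vapnik–Chervonenkis class. Therefore the sample means of $Y1_V(X)$ and $YX1_V(X)$ converge uniformly over cells $V$, almost surely (Pollard [1984, Chapter II]).

Suppose a sequence of zeros with $N\to\infty$ violates the claim. Pass to a subsequence on which the cell indicators converge weak-\* and each vector converges or tends to infinity. For a vector tending to infinity, the sample version of (3) forces $m_i\to0$. If all vectors do so, the error tends to $\frac12$. Otherwise the cells of the escaping vectors vanish in the limit, and the other vectors form an equilibrium. In both cases the limiting error is at least $r_k$, a contradiction. ∎

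## 4 Decision Error for Two Gaussian Patterns

Let $d=n+1\ge2$. For positive $a,\beta,\delta$ consider two equally likely patterns with densities $N(\pm D\mu,D^2)$, where

$$D^2=\operatorname{diag}(\delta,\delta^2,\dots,\delta^d),\qquad \mu=(\beta^n,\beta^{n-1},\dots,\beta,\,a).\tag{4}$$

The sign of the last coordinate has error at most $e^{-a^2/2}$. When $\beta$ and $\delta$ are small, the other coordinates have larger variance and are only slightly correlated with the pattern.

**Theorem 1** *For each $n\ge1$ there is $\beta_0>0$ with the following property. For every $a>0$, every $\beta\in(0,\beta_0)$ and all sufficiently small $\delta$, depending on $n,a,\beta$, the patterns (4) satisfy*

$$r_k\ \ge\ \frac12-\exp\Big(-\frac{n}{18\,k^{2/n}}\Big)\qquad\text{for every }k\ge1.\tag{5}$$

For the proof we multiply the observations and the vectors by $D^{-1}$. Then $X=Y\mu+Z$, with $Z$ standard normal and independent of $Y$. Equation (3) is unchanged, and a closest vector is one that minimizes

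$$\rho_i(x)=\sum_{j=1}^d\delta^j(x_j-\theta_{ij})^2 .$$

In this section subscripts on $X$ and $Q$ denote coordinates. Let $\mathcal F_j=\sigma(X_1,\dots,X_j)$ and $S_j=\sum_{l\le j}\mu_lX_l$, with $S_0=0$. Bayes' formula gives

$$E[Y\mid\mathcal F_j]=\tanh S_j .\tag{6}$$

A *triangular system* consists of vectors $\theta_i$ and functions $\chi_i\ge0$ with sum one, such that (3) holds and each $Q_j$ is almost surely a function of $X_1,\dots,X_j$. No closest vector condition is imposed. We first show that equilibria become triangular as $\delta\to0$, and then bound the advantage of a triangular system.

### 4.1 The Limit of Separated Scales

The difficulty in this step is that a cell with a nearly tied vote can have its vector very far away.

**Lemma 1** *Fix $n,a,\beta,k$ and $\epsilon>0$. Suppose that along a sequence $\delta\to0$ there are equilibria with at most $k$ vectors and advantage at least $\epsilon$. Then there is a triangular system with at most $k$ vectors and advantage at least $\epsilon$.*

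**Proof:** We pass to subsequences freely. Thus the number of vectors is constant and each $\chi_i$ has a weak-\* limit $\bar\chi_i$. Discard the indices with $\bar\chi_i=0$ almost everywhere; for these, $m_i\to0$. Let $\bar I$ be the random index drawn according to the $\bar\chi_i$.

Call $i$ and $l$ *$j$-separated* if the affine function $\rho_i-\rho_l$, divided by the norm of its coefficient vector (constant term included), converges to a function $G_{il}$ of $x_1,\dots,x_j$ alone. Then $G_{il}$ is affine and not identically zero. Almost everywhere, $\bar\chi_i=0$ on $\{G_{il}>0\}$ and $\bar\chi_l=0$ on $\{G_{il}<0\}$. Consequently, if every $i$ in a set $\mathcal A$ is $j$-separated from every $l\notin\mathcal A$, then up to a null set

$$\{\bar I\in\mathcal A\}=\bigcup_{i\in\mathcal A}\ \bigcap_{l\notin\mathcal A}\{G_{il}(X)<0\}\in\mathcal F_j.\tag{7}$$

We now show that the vectors stay bounded. Put $\omega_{ij}=\sum_{j'\ge j}\delta^{j'}\theta_{ij'}^2$ and assume that each $\omega_{ij}/\delta^j$ converges in $[0,\infty]$. The *rank* of $i$ is the least $j$ for which this limit is infinite, or $d+1$ if there is none. The coordinates of $\theta_i$ before its rank are bounded, and $|\theta_i|\to\infty$ if the rank is at most $d$.

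Suppose $i$ has rank $p$ and $l$ has a larger rank. Then $\omega_{lp}=O(\delta^p)=o(\omega_{ip})$. For $j\ge p$, the coefficient of $x_j$ in $\rho_i-\rho_l$ has absolute value at most

$$2\delta^{p/2}\big(\omega_{ip}^{1/2}+\omega_{lp}^{1/2}\big)=o(\omega_{ip}).$$

Consider the bounded point with $x_j=(\theta_{ij}+\theta_{lj})/2$ for $j<p$ and $x_j=0$ for $j\ge p$. There $\rho_i-\rho_l=\omega_{ip}-\omega_{lp}$. So the coefficient vector has norm at least a constant times $\omega_{ip}$, and $i,l$ are $(p-1)$-separated.

If some rank is at most $d$, let $p$ be the largest such rank and $\mathcal A$ the set of indices of rank $p$. By (7), $B=\{\bar I\in\mathcal A\}$ lies in $\mathcal F_{p-1}$, and $P(B)>0$. For $i\in\mathcal A$, the vector $m_i\theta_i=E[YX;I=i]$ is bounded. Hence $m_i\to0$, and $E[YX_j;I=i]=m_i\theta_{ij}\to0$ for $j<p$. By (6),

$$E[S_{p-1}\tanh S_{p-1};B]=E[YS_{p-1};B]=0 .$$

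This is impossible if $p\ge2$. If $p=1$, then $P(B)=1$, so $\mathcal A$ contains every index and the advantage tends to zero. This too is impossible.

Thus the vectors may be assumed to converge, and (3) and the bound on the advantage pass to the limit. Suppose two limit vectors differ in one of their first $j$ coordinates. The corresponding coefficient of $\rho_i-\rho_l$ is at least a constant times $\delta^j$ in absolute value, while those of $x_{j+1},\dots,x_d$ are $O(\delta^{j+1})$. The two indices are therefore $j$-separated, and (7) shows that the limit is triangular. ∎

### 4.2 The Loss at Each Coordinate

**Lemma 2** *Fix $n$ and $k$. As $\beta\to0$, uniformly over $a$ and over triangular systems with at most $k$ vectors,*

$$\Big(\sum_i|m_i|\Big)^2\le 2\exp\Big(-\frac{n}{9\,k^{2/n}}\Big)+o(1).$$

**Proof:** Assume $\beta\le1/200$. A *node of level $j$* is an event of positive probability of the form $\{(Q_1,\dots,Q_j)=q\}$. It is a union of events $\{I=i\}$ and belongs to $\mathcal F_j$ up to a null set. The nodes of levels $0,\dots,n$ form a tree with at most $k$ leaves.

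*Step 1: orthogonality.* Let $T_j=\sum_{l\le j}\mu_lQ_l$. It has a constant value $T_j(v)$ on each node $v$ of level $j$. For $j\ge1$, (3) and (6) give

$$T_j(v)\,E[Y;v]=E[S_j\tanh S_j;v]>0,$$

so $T_j\ne0$. Define

$$U_j=\frac{S_j}{T_j},\qquad w_j=\frac{\tanh S_j}{S_j}\in(0,1],\qquad U_0=w_0=1 .$$

Equation (3) implies

$$E[YU_l;\,I=i]=m_i\qquad(0\le l\le n).\tag{8}$$

Let $v$ have level $j\ge1$ and let $l\le j$. By (8) and (6), $E[(U_j-U_l)\tanh S_j;v]=0$. Since $\tanh S_j=T_j(v)w_jU_j$ on $v$, this says that $E[w_jU_j(U_j-U_l);v]=0$. Hence

$$\Gamma(v):=E[w_jU_j^2;v]=E\big[w_j\big(U_l^2-(U_j-U_l)^2\big);v\big].\tag{9}$$

At the root we set $\Gamma=1$. Taking $l=0$ in (9) gives

$$\Gamma(v)\le P\big(v\cap\{0\le U_j\le2\}\big).\tag{10}$$

*Step 2: the weighted law of the next coordinate.* Given $\mathcal F_{j-1}$, the density of $X_j$ is

$$e^{-\mu_j^2/2}\varphi(x)\,\frac{\cosh(S_{j-1}+\mu_jx)}{\cosh S_{j-1}}.$$

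Multiply by $w_j$ and use $\sinh(S)/S=\frac12\int_{-1}^1e^{yS}dy$. The result is

$$\frac1{2\cosh S_{j-1}}\int_{-1}^1e^{yS_{j-1}}\,e^{-(1-y^2)\mu_j^2/2}\,\varphi(x-y\mu_j)\,dy .\tag{11}$$

Integrating over $x$ shows that

$$E[w_j\mid\mathcal F_{j-1}]\le w_{j-1}.\tag{12}$$

Let $G_j=\{|S_{j-1}|\le\mu_j/200\}$. By (11), on $G_j$ the conditional law of $S_j/\mu_j$, weighted by $w_j$, is a positive mixture of laws $N(c,1)$ with $|c|\le1/100$. If $\xi$ has one of these laws, then

$$P(|\lambda\xi-1|\le s)\le s\qquad(\lambda\neq0,\ 0\le s\le1).\tag{13}$$

Indeed, $|x|\varphi(x-c)\le\varphi(1)+\varphi(0)/100<\frac14$. For $s\le\frac34$ the probability is therefore at most $\frac14\log\frac{1+s}{1-s}\le s$. For $s>\frac34$ it is at most $P(\lambda\xi\ge0)<\frac34$.

*Step 3: the complement of $G_j$.* For each node $u$ of level $j-1$ we claim that

$$E[w_jU_{j-1}^2;\,u\setminus G_j]\le C\beta^{2/3},\tag{14}$$

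where $C$ denotes an absolute constant. For $j=1$ the event is empty. For $j\ge2$ put $\zeta=S_{j-1}/\mu_{j-1}$ and $\vartheta=|T_{j-1}(u)|/\mu_{j-1}$. Given $Y$, the variable $\zeta$ is normal with mean in $[-1,1]$ and variance in $[1,2]$.

By (12) and (10), the left side of (14) is at most $\Gamma(u)\le2\vartheta\varphi(0)\le\vartheta$. It is also at most

$$\vartheta^{-2}E\big[\zeta^2;\,|\zeta|>1/(200\beta)\big]\le C\beta^2/\vartheta^2.$$

The smaller of the two bounds gives (14).

*Step 4: from a node to its children.* Let $\nu$ be the measure $w_jU_{j-1}^21_{u\cap G_j}\,dP$. By (12) its total mass $M$ is at most $\Gamma(u)$. For the children $v$ of $u$ put $p_v=\nu(v)/M$, so that $\sum_vp_v=1$. If $M=0$, take any probability vector.

The variable $\xi_v=S_j/(T_j(v)U_{j-1})$ is defined almost everywhere on $u$, and equals $U_j/U_{j-1}$ on $v$. It is an $\mathcal F_{j-1}$-measurable multiple of $S_j/\mu_j$. Hence (13) gives $\nu(|\xi_v-1|\le s)\le sM$ for $s\le1$, and

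$$\int_v(\xi_v-1)^2d\nu\ \ge\ M\int_0^{p_v}2s\,(p_v-s)\,ds=\tfrac13Mp_v^3 .$$

Now (9) with $l=j-1$, together with (14), yields

$$\Gamma(v)\le M\big(p_v-\tfrac13p_v^3\big)+C\beta^{2/3}\le\Gamma(u)\,p_v\,e^{-p_v^2/3}+C\beta^{2/3}.\tag{15}$$

*Step 5: summing over the leaves.* For a leaf $v$, let $\tau_v$ be the product of the $n$ numbers $p$ along its path from the root. Then $\sum_v\tau_v=1$. By the inequality of arithmetic and geometric means, the squares of those numbers sum to at least $n\tau_v^{2/n}$. Iterating (15) gives

$$\Gamma(v)\le\tau_v\exp(-n\tau_v^{2/n}/3)+Cn\beta^{2/3}.$$

The leaves with $\tau_v<e^{-n/2}/k$ have total weight at most $e^{-n/2}$. The others have $\tau_v^{2/n}\ge k^{-2/n}/e$. Since $3e<9$,

$$E[w_nU_n^2]=\sum_v\Gamma(v)\le2\exp(-nk^{-2/n}/9)+Cnk\beta^{2/3}.$$

Finally, (8) and the Cauchy–Schwarz inequality give

$$\Big(\sum_i|m_i|\Big)^2\le(E|U_n|)^2\le E[w_nU_n^2]\;E[1/w_n],$$

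and $E[1/w_n]\le1+E|S_n|=1+O(\beta)$. ∎

**Proof of Theorem 1:** Put $\epsilon_k=\exp(-nk^{-2/n}/18)$. For $k\ge n^{n/2}$ the right side of (5) is negative, so only finitely many $k$ matter. By Lemma 2, choose $\beta_0$ so that for these $k$ and all $\beta<\beta_0$, every triangular system with at most $k$ vectors has advantage at most $\frac32\epsilon_k$.

If (5) failed along a sequence $\delta\to0$, it would fail infinitely often for one $k$. There would then be equilibria with advantage above $2\epsilon_k$, and Lemma 1 would give a triangular system with advantage at least $2\epsilon_k$. This is a contradiction. ∎

### 4.3 Remarks on Initialization

Return to the original coordinates, and place $k=2^d$ vectors on the grid $\{-1,1\}^d$. The cells are the orthants, so the majority vote has error at most $e^{-a^2/2}$ before any learning. Theorem 1 gives $r_k\ge\frac12-e^{-n/288}$ for this $k$. For large $a$ and $n$, therefore, training from a nearly perfect initialization either fails to settle or ends at the level of guessing. Good behavior of the untrained grid does not carry over to the limit of training.

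The bound is not due to an absence of equilibria. By symmetry, a suitable pair $\pm\lambda D\mu$ is always one, and it implements the nearest mean rule. Nor is it due to the scales alone, since for $\beta=0$ that pair is optimal for every $\delta$.

## 5 Decision Error under Mild Conditioning

We now consider covariances whose eigenvalues need not be far apart. Let $0<b\le\frac12$ and $Z\sim N(0,\Sigma)$ in $\mathbb R^d$. We assume:

(a) $\Sigma$ is positive definite, with all eigenvalues at most one.

(b) $\Sigma$ has orthonormal eigenvectors $u_1,\dots,u_n$, for some $n\le d$, whose eigenvalues satisfy $\lambda_j\ge b$ and $|\lambda_j-\lambda_l|\ge b/n$ for $j\ne l$.

Put $u=n^{-1/2}\sum_ju_j$, a unit vector.

**Theorem 2** *Let $X=Y\mu+Z$, where $Z$ is independent of $Y$ and satisfies (a) and (b). Suppose that both priors are at least $b$, that $|\mu|\le1$, and that $n^{-1/2}\sum_j|\mu\cdot u_j|\ge b$. There is $c>0$, depending only on $b$, such that*

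$$r_k\ge\frac{c}{\log 2k}\qquad\text{whenever }\log2k\le cn .$$

For the next theorem let $d=n+1$ and

$$\Sigma=\operatorname{diag}\Big(\tfrac12+\tfrac1{2n},\ \tfrac12+\tfrac2{2n},\ \dots,\ 1,\ n^{-2}\Big).\tag{16}$$

Then (a) and (b) hold with $b=\frac12$ and the first $n$ coordinate vectors. Let $g=(0,\dots,0,n^{-1/2})$ and $R\ge2$. Choosing the case independently of $Z$, let

$$(X,Y)=\begin{cases}(Z+g,\ 1)&\text{with probability }1/R,\\ (Z+Ru+g,\ 1)&\text{with probability }(1-1/R)/2,\\ (Z+Ru-g,\ -1)&\text{with probability }(1-1/R)/2.\end{cases}\tag{17}$$

The sign of the last coordinate, which two vectors implement, has error at most $e^{-n/2}$.

**Theorem 3** *For every $R\ge2$ there is $c>0$ such that the patterns (17) satisfy $r_k\ge\frac12-\frac5R$ whenever $\log 2k\le cn$.*

### 5.1 Two Estimates

Write $L=\sqrt{2\log 2k}$. Let $Q(x)$ be the closest vector to $x$, so that $Q=Q(X)$ almost surely. It is a subgradient at $x$ of the convex function

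$$\Psi(x)=\max_i\big(\theta_i\cdot x-\tfrac12|\theta_i|^2\big).$$

The first lemma combines a standard Gaussian entropy bound with the convexity of the cells.

**Lemma 3** *Let $Z$ satisfy (a). Let a bar denote conditional expectation given a partition into at most $J$ events, and let $B$ be a union of these events. Then*

$$E[|\bar Z|^2;B]\le2P(B)\log(J/P(B)).$$

*If $W$ is an integrable random vector and $Q(W)$ is constant on each event of the partition, then $|Q(W)|\le2|\bar W|+\min_i|\theta_i|$.*

**Proof:** If $z=E[Z\mid A]$, Jensen's inequality gives $e^{|z|^2}\le E[e^{z\cdot Z}\mid A]\le e^{|z|^2/2}/P(A)$. Thus $|z|^2\le2\log(1/P(A))$. Summing over $A\subset B$ and using the concavity of the logarithm proves the first claim. Closed cells are convex, so $|\bar W-Q(W)|\le|\bar W-\theta_i|$ for every $i$. This proves the second. ∎

Define the antisymmetric matrix

$$K=\frac1n\sum_{j\ne l}\frac{u_ju_l^T}{\lambda_j-\lambda_l},\qquad\text{so that}\qquad\Sigma K-K\Sigma=uu^T-\frac1n\sum_ju_ju_j^T.\tag{18}$$

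Montgomery & Vaughan [1974] proved that if real numbers $\lambda_j$ are at mutual distance at least $\gamma$, then for all complex $z_j$,

$$\Big|\sum_{j\ne l}\frac{z_j\overline{z_l}}{\lambda_j-\lambda_l}\Big|\le\frac\pi\gamma\sum_j|z_j|^2.$$

Hence the operator norm of $K$ is at most $\pi/b$.

**Lemma 4** *Assume (a) and (b). For any $k$ vectors and any $y\in\mathbb R^d$ put $\kappa(y)=E[(u^T\Sigma^{-1}Z)\,u\cdot Q(Z+y)]$. Then*

$$0\le\kappa(y)\le2E[Z^TKQ(Z+y)]+\frac{L}{bn}\big(E|Q(Z+y)|^2\big)^{1/2}.\tag{19}$$

*Moreover, for all $s,\epsilon>0$ there is $\kappa_0>0$, depending only on $b,s,\epsilon$, such that $\kappa(y)\le\kappa_0$ implies*

$$P\big(|u\cdot Q(Z+y+su)-u\cdot Q(Z+y)|>\epsilon\big)\le\epsilon .\tag{20}$$

**Proof:** Let $A$ be the Hessian at $y$ of the smooth convex function $y\mapsto E\Psi(Z+y)$. It is symmetric and positive semidefinite. Differentiating the Gaussian density gives Stein's identity $E[ZQ(Z+y)^T]=\Sigma A$. Thus $\kappa(y)=u^TAu\ge0$, and by (18)

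$$2E[Z^TKQ(Z+y)]=\operatorname{tr}\big((\Sigma K-K\Sigma)A\big)=\kappa(y)-\frac1n\sum_ju_j^TAu_j .$$

Also $b\sum_ju_j^TAu_j\le\operatorname{tr}(\Sigma A)=E[Z\cdot Q(Z+y)]$. Conditioning on $Q(Z+y)$ and using Lemma 3 bounds this by $L(E|Q(Z+y)|^2)^{1/2}$. This proves (19).

Let $\sigma=(u^T\Sigma^{-1}u)^{-1/2}\in[\sqrt b,1]$. The variable $U=\sigma u^T\Sigma^{-1}Z$ is standard normal and independent of $Z'=Z-\sigma Uu$. The function $f(t)=u\cdot Q(Z'+y+\sigma tu)$ is nondecreasing. For every $M>0$, integration by parts gives

$$\sigma\kappa(y)=E[Uf(U)]=E\int\varphi\,df\ \ge\ \varphi(M)\,E[f(M)-f(-M)].$$

The probability in (20) is therefore at most $P(|U|>M-s/\sqrt b)+\kappa(y)/(\epsilon\varphi(M))$. Choose $M$ large and then $\kappa_0$ small. ∎

### 5.2 Proofs of the Bounds

**Proof of Theorem 2:** All constants depend only on $b$. Choose the signs of the $u_j$ so that $u\cdot\mu\ge b$. Take an equilibrium with majority decisions $s_i$ and error $r$, and let $\mathcal E=\{s_I\ne Y\}$. We may assume that $r$ is below a small constant. We bound $\kappa(-\mu)$ from above and from below.

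Call an index $i$ *clean* if $|m_i|\ge\frac12P(I=i)>0$, and let $\mathcal C$ be the event that $I$ is clean. Then $P(\mathcal C^c)\le4r$. Let bars denote conditioning on $(I,Y)$. From $m_i\theta_i=E[YX;I=i]$ and Lemma 3 we get

$$E[|Q|;\mathcal C]\le2E|\bar X|\le2(1+L),\qquad E[(v\cdot Q)^2;\mathcal C]\le4E(v\cdot X)^2\le8|v|^2\tag{21}$$

for every $v\in\mathbb R^d$. In particular $\min_i|\theta_i|\le CL$, and so $|Q|\le2|\bar Z|+CL$.

*Upper bound.* Take the inner product of (3) with $s_iK\theta_i$ and sum over $i$. Since $Q^TKQ=0$ and $s_IY=1-2\cdot1_{\mathcal E}$,

$$E[X^TKQ]=2E[X^TKQ;\mathcal E].$$

Summing (3) itself gives $E[YQ]=E[YX]=\mu$, so $E[Y\mu^TKQ]=0$. Therefore, by Lemma 3,

$$E[Z^TKQ]=2E[\bar X^TKQ;\mathcal E]\le C\,E[|\bar Z|^2+L^2;\mathcal E]\le Cr\log(2k/r).$$

Average (19) over $y=\pm\mu$ with the priors as weights. Since $\kappa(\mu)\ge0$ and $E|Q|^2\le CL^2$,

$$\kappa(-\mu)\le Cr\log(2k/r)+C(\log 2k)/n .\tag{22}$$

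*Lower bound.* Put $s=4/b$ and $v=u-2\mu/s$, so that $|v|\le2$ and $v\cdot\mu\ge b/2$. Let $Q_\pm=Q(Z\pm\mu)$ and $Q'=Q(Z-\mu+su)$. Adding the subgradient inequalities for $\Psi$ around the triangle $Z-\mu,\ Z+\mu,\ Z-\mu+su$ gives

$$2\mu\cdot Q_-+(su-2\mu)\cdot Q_+-su\cdot Q'\le0.$$

Equivalently,

$$u\cdot(Q'-Q_-)\ge v\cdot(Q_+-Q_-).\tag{23}$$

Given $Z$, draw indices $I_\pm$ with probabilities $\chi_i(Z\pm\mu)$. Let $B_\pm$ be the event that $I_\pm$ is clean and has decision $\pm1$. Then $P(B_\pm^c)\le5r/b$.

Take the inner product of (3) with $v$ and sum over the clean indices with a given decision. By (21) and Cauchy–Schwarz, the misclassified observations contribute $O(\sqrt r)$. Hence

$$E[v\cdot Q_\pm;B_\pm]=\pm\,v\cdot\mu+O(\sqrt r).$$

For small $r$, the variable $W=v\cdot Q_+1_{B_+}-v\cdot Q_-1_{B_-}$ thus has $EW\ge b/2$. By (21), $EW^2\le C$. It follows that

$$b/4\le E[W;W>b/4]\le\big(C\,P(W>b/4)\big)^{1/2}.$$

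So for small $r$, the right side of (23) exceeds $b/4$ with probability at least a positive constant. By (20), $\kappa(-\mu)$ is at least a positive constant.

Comparison with (22) gives $r\log(2k/r)+(\log2k)/n\ge c_1>0$. We may assume $r\log(1/r)\le c_1/3$. If $\log 2k\le c_1n/3$, it follows that $r\log2k\ge c_1/3$. ∎

**Proof of Theorem 3:** If the claim fails, there is a sequence of equilibria with $L^2/n\to0$ and advantage above $10/R$. Constants may now depend on $R$. Put

$$X_0=Z+g,\qquad X_\pm=Z+Ru\pm g,\qquad \eta_0=u\cdot Q(X_0),\qquad\eta_\pm=u\cdot Q(X_\pm).$$

We first show that $\eta_\pm-\eta_0\to0$ in probability.

Condition on $I$ and on the case in (17). By (3) and Lemma 3, $\sum|m_i||\theta_i|\le E|\bar X|=O(L)$, so $\min_i|\theta_i|=O(L)$. By Lemma 3 again, $E|Q(Z+y)|^2=O(L^2)$ for bounded $y$.

Let $\Delta(x)=\Psi(x+g)-\Psi(x-g)$. Convexity gives $|\Delta(x)|\le2|g|(|Q(x+g)|+|Q(x-g)|)$. Hence, for every fixed $s$,

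$$E\,\Delta(Z+su)^2=O(L^2/n)\to0 .\tag{24}$$

Take the inner product of (3) with $K\theta_i$ and sum. Since $Kg=0$,

$$E[Z^TKQ(X_0)]=-\tfrac{R-1}2\,E\big[(Z+Ru)^TK\,\nabla\Delta(Z+Ru)\big].$$

As $\operatorname{tr}K=0$, integration by parts turns the last expectation into $E[H\,\Delta(Z+Ru)]$, where $H=(Z+Ru)^TK\Sigma^{-1}Z$. With $W=\Sigma^{-1}Z$, (18) gives

$$H=\tfrac12(u\cdot W)^2-\frac1{2n}\sum_{j\le n}W_j^2+R\,u^TKW .$$

This involves only $W_1,\dots,W_n$, which are independent centered normals with variances at most two. So $EH^2=O(1)$, and (24) yields $E[Z^TKQ(X_0)]\to0$.

By Lemma 4, $\kappa(g)\to0$, and $u\cdot Q(X_0+su)-\eta_0\to0$ in probability for every fixed $s>0$. In particular $\eta_+-\eta_0\to0$. For $\eta_-$, convexity gives

$$\Psi(X_-)-\Psi(X_--u)\le\eta_-\le\Psi(X_-+u)-\Psi(X_-).$$

By (24), replacing $X_-$ with $X_+$ changes the two bounds by terms tending to zero in probability. The new bounds lie between $\eta_0$ and $u\cdot Q(X_0+(R+1)u)$. Thus $\eta_--\eta_0\to0$ as well.

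Now fix a continuous $\psi:\mathbb R\to[0,1]$ equal to one on $[R/2,3R/2]$ and to zero outside $[R/4,2R]$. Take the inner product of (3) with $\psi(u\cdot\theta_i)u$ and sum. The contributions of the last two cases of (17) cancel in the limit, because $\psi(t)$ and $t\psi(t)$ are bounded and uniformly continuous. What remains is $E[\psi(\eta_0)(u\cdot Z-\eta_0)]\to0$. Hence

$$\tfrac R4\,E\psi(\eta_0)\le E|u\cdot Z|+o(1)\le1+o(1).$$

Since $E\psi(\eta_\pm)=E\psi(\eta_0)+o(1)$, the indices with $|u\cdot\theta_i-R|\le R/2$ have total probability at most $4/R+o(1)$. For each of the other indices, (3) gives

$$\tfrac R2|m_i|\le E[\,|u\cdot X-R|;\,I=i\,],$$

and $E|u\cdot X-R|\le2$. The advantage is therefore at most $8/R+o(1)$, a contradiction. ∎

### 5.3 Examples

In (16), replace $n^{-2}$ by $\sigma^2\le\frac12$, and take equal priors and $\mu=\frac12u+(0,\dots,0,\frac12)$. Theorem 2 applies with $b=\frac12$, and the Bayes error is at most $e^{-1/(8\sigma^2)}$. A condition number of order $\log d$ thus makes the Bayes error smaller than $d^{-2}$, while an equilibrium with error $1/d$ needs $e^{\Omega(d)}$ vectors.

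Theorem 2 also covers the detection of the sign of a pulse in moving average noise. Let $d$ be odd, let $Z_j=(\xi_j+\xi_{j+1})/2$ with independent standard normal $\xi_j$, and let $\mu$ be the middle coordinate vector. Take equal priors. The eigenvalues of $\Sigma$ are $\frac12+\frac12\cos\frac{j\pi}{d+1}$, and for odd $j$ the component of $\mu$ along the eigenvector has size $\sqrt{2/(d+1)}$.

For large $d$, the odd $j$ between $d/4$ and $3d/4$ satisfy the hypotheses with an absolute constant $b$. Since $\mu^T\Sigma^{-1}\mu=d+1$, the Bayes error is at most $e^{-d/2}$. Again an equilibrium with error $1/d$ needs $e^{\Omega(d)}$ vectors.

## 6 Discussion

The number of vectors that LVQ needs at equilibrium is not controlled by the complexity of the optimal decision regions. For two Gaussians with a linear optimal boundary it can grow faster than any exponential in the dimension, and so exceed the size of an adequate untrained grid. Because the bounds concern the set of equilibria, they cannot be avoided by better initialization or by a different division of the vectors between the patterns. The majority vote does not avoid them either, provided that it settles.

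The results do not cover early stopping, runs whose vectors or decisions never settle, or distances adapted to the data. The finite sample statement is asymptotic in $N$ for fixed $k$. The threshold on $\delta$ in Theorem 1 comes from compactness and is not explicit. We do not know whether $d^{d/2}$ is the true order in that theorem, or whether $c/\log 2k$ in Theorem 2 can be replaced by a constant.
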